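# Multi-Distribution Prediction Sets with Finite-Sample Coverage and Minimax Excess Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets that must cover a test label under each of $K$ source distributions when the source of the test point is unknown. Yang and Jin (2026) obtain such coverage by max-p aggregation. Their optimality theorem is asymptotic, requires consistent dual weights, and loses the measure of a tie set. We give a calibration procedure with the same distribution-free coverage and a finite-sample size guarantee that has no tie term and no condition on dual weights. One version attains their conditional oracle. A second satisfies an oracle inequality against the smallest size that any valid procedure can have. Under margin and growth conditions its excess size is $O(\varepsilon^2+K/n)$, where $\varepsilon$ is the density estimation error and $n$ is the sample size per source. We prove that every valid procedure pays order $1/n$, and that the resulting rate over Hölder classes is minimax, without logarithmic factors. In contrast, max-p aggregation pays order $n^{-1/2}$, for every choice of scores, once two overlapping sources are binding.

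## 1. Introduction

A model trained on data from several sites or groups is often applied to individuals whose site or group is not recorded. A single prediction set must then be reliable for all sources. The resulting coverage constraints interact, because a label included for the sake of one source also raises the coverage of the others. This paper determines how much size must be spent to meet all the constraints in finite samples.

Let $P_1,\dots,P_K$ be unknown distributions on $\mathcal Z=\mathcal X\times\mathcal Y$. We observe mutually independent i.i.d. samples from them. We identify a prediction set $x\mapsto C(x)$ with its graph and write $m_k(C)=P_k(\mathcal Z\setminus C)$. Given levels $\alpha\in(0,1)^K$, a possibly randomized procedure $\hat C$ is *valid* if
$$
\mathbb E\, m_k(\hat C)\le \alpha_k\qquad\text{for all } k\in[K] \text{ and all } P_1,\dots,P_K. \tag{1}
$$
For equal levels this is the uniform coverage of Yang and Jin (2026), and it implies coverage under every mixture of the sources. Size is measured by a finite product measure $\rho=\nu\otimes\mu$.

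Yang and Jin achieve (1) by taking the union of $K$ single-source conformal sets, which they call max-p aggregation. Their benchmark $C^\circ$ is the smallest set with the required coverage conditionally on each $x$. It thresholds a score $h^\circ(x,y)=\sum_k\lambda_k^\circ(x)f_k(y\mid x)$ at $1$, where the $f_k$ are the conditional densities and the $\lambda_k^\circ$ are dual weights. Their main theorem (Section 3.2 there) assumes boundedness and uniformly consistent estimates of both $f_k$ and $\lambda^\circ$. It states that
$$
\limsup_{n}\big|\,|\hat C|-|C^\circ|\,\big|\le\rho(T),\qquad T=\{h^\circ=1\}. \tag{2}
$$
This leaves three questions.

**Ties.** With finitely many labels, $T(x)$ is nonempty unless some set of labels has exactly the nominal conditional probability under some source. So (2) typically allows an excess of at least one label. Their method can indeed lose a constant amount (Example 1 in Appendix A.2). Can the term $\rho(T)$ be removed?

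**The benchmark.** Constraint (1) is marginal, and sets smaller than $C^\circ$ can satisfy it. Can a valid procedure attain the smallest size that (1) allows?

**Rates.** How fast can the excess size vanish, and does max-p aggregation attain that rate?

### 1.1 Preview of Results

Our procedure, *budget calibration*, keeps a miscoverage budget for each source. It repeatedly solves an estimated size program at the current budgets, tests the solution on one fresh point per source, and charges the discrepancy to the budgets. It returns the solution from a randomly chosen round. The distribution of that round is chosen so that all discrepancies cancel in expectation. This cancellation gives validity, and it also removes the first-order term of the excess size.

Our results are as follows.

- **No tie term.** Assuming only $L^1$ accuracy of the conditional densities, we replace $\rho(T)$ in (2) by zero and give a finite-sample rate (Theorem 2).
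- **An oracle inequality.** For all source densities and all fitted models, we bound the excess over the smallest valid size by a plug-in regret, a Jensen gap of the optimal value function, and a term of order $K/n$ (Theorem 3).
- **Fast rates.** Under regularity with exponent $\gamma\ge1$, the excess is $O(\varepsilon^{1+\gamma}+n^{-(1+\gamma)/(2\gamma)})$. The over-coverage of every binding source obeys the same bound (Theorem 5).
- **Lower bounds.** The second term of this rate is unavoidable at every regular instance, and the procedure is minimax over Hölder classes (Theorem 7). Max-p aggregation cannot beat $n^{-1/2}$ when two overlapping sources are binding (Theorem 6).

**Related work.** The closest work is Yang and Jin (2026), from which we take the problem, the two size programs and the shared score. Kiyani et al. (2024) use duality to minimize length under several coverage constraints, with coverage guaranteed up to a finite-sample error. For a single source, Ohn (2026) gives a minimax theory of conformal highest-density sets. Our budget update adapts the re-solving heuristic of online resource allocation (Jasin and Kumar, 2012). We know of no earlier procedure that satisfies (1) and has excess size $o(n^{-1/2})$ for general overlapping sources. Appendix A.1 gives further references and credits.

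## 2. Budget Calibration

We rescale $\nu$ and $\mu$ to be probability measures. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $c$ denotes a universal constant that may change between occurrences. Put
$$
L=\frac2{\min_k\alpha_k},\qquad \Lambda=\{\lambda\in\mathbb R_+^K:\langle\lambda,\alpha\rangle\le2\},\qquad \mathcal B=\{a:\|a-\alpha\|_\infty\le 1/L\}.
$$
Then $\|\lambda\|_1\le L$ on $\Lambda$, and $a\ge\alpha/2$ on $\mathcal B$.

Split the data of each source into a training fold, a pilot fold of size $n$, and a calibration fold $Z_{k,t}=(X_{k,t},Y_{k,t})$, $t\in[n]$. The procedure takes a score vector $\hat s(x,y)\in\mathbb R_+^K$ and a predicted miscoverage $\pi(C,x)\in[0,1]^K$. We use it in two modes.

- **Conditional mode.** Fit conditional probability densities $\hat f_k$ on the training folds. Set $\hat s_k=\hat f_k$ and $\pi_k(C,x)=\int_{\mathcal Y\setminus C(x)}\hat f_k(y\mid x)\,d\mu(y)$. The pilot folds are not needed.
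- **Marginal mode.** Fit estimates $\hat w_k\ge0$ of the joint densities on the training folds. Set $\hat s_k=\hat w_k$, and let $\pi_k(C,x)=\pi_k(C)$ be the fraction of the $k$-th pilot fold lying outside $C$.

For a weight function $\lambda:\mathcal X\to\mathbb R_+^K$, define
$$
C_\lambda(x)=\begin{cases}\{y:\langle\lambda(x),\hat s(x,y)\rangle>1\},&\lambda(x)\in\Lambda,\\ \mathcal Y,&\lambda(x)\notin\Lambda.\end{cases}
$$

**The solver.** Let $\eta=1/(Kn)$ and $H=\lceil (L+1)Kn^2\rceil$. Given a budget $a\in\mathcal B$, start from $\lambda^1=0$ and iterate
$$
\lambda^{i+1}(x)=\big(\lambda^i(x)+\eta\,[\pi(C_{\lambda^i},x)-a]\big)_+ .
$$
Return $\lambda^I$, where $I$ is uniform on $[H]$ and is drawn afresh at each call. In marginal mode the iterates do not depend on $x$.

**The calibration.** Start from $a_1=\alpha-\mathbf 1/n$. For $t=1,\dots,n$:

1. If $a_t\in\mathcal B$, let $\lambda_t$ be the output of the solver at $a_t$ and put $C_t=C_{\lambda_t}$. Otherwise put $C_t=\mathcal Z$.
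2. Compute the residuals $\hat b_{t,k}=\mathbb 1\{Z_{k,t}\notin C_t\}-\pi_k(C_t,X_{k,t})$.
3. Set $a_{t+1}=a_t-q_t\hat b_t$, where $q_t=2/(n+2L-t)$.

Put $C_{n+1}=\mathcal Z$. Draw $J\in[n+1]$ independently of everything else, with
$$
\mathbb P(J\ge t)=W_t:=\frac{(n+2L+1-t)(n+2L+2-t)}{(n+2L)(n+2L+1)},
$$
and output $\hat C=C_J$.

**Theorem 1 (Finite-sample validity).** *In either mode, for every $n\ge1$ and any fitted models, $\hat C$ satisfies (1).*

The proof is in Appendix B.2. The optimal sets below are randomized on their tie sets, and their size is averaged over that randomization. Accordingly, we write $|\hat C|=\mathbb E[\rho(\hat C)\mid\text{data}]$.

## 3. Optimality of Budget Calibration

We first recall the two size programs, and then compare each mode with its program. From now on $P_k$ has a density $w_k(x,y)=r_k(x)f_k(y\mid x)$ with respect to $\rho$, as in Yang and Jin (2026).

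### 3.1 The Size Programs and Their Duals

For $\lambda\in\mathbb R_+^K$, let $h_\lambda=\sum_k\lambda_kw_k$ and $\Psi(\lambda)=\int\min(1,h_\lambda)\,d\rho$. Comparing integrands shows that, for every set $C$,
$$
\rho(C)+\langle\lambda,m(C)\rangle=\Psi(\lambda)+\int_{C\triangle\{h_\lambda>1\}}|h_\lambda-1|\,d\rho. \tag{3}
$$

The *marginal program* at levels $a\in(0,\infty)^K$ minimizes $\int\iota\,d\rho$ over inclusion probabilities $\iota:\mathcal Z\to[0,1]$, subject to $\int(1-\iota)\,dP_k\le a_k$ for all $k$. The choice $\iota\equiv1$ is strictly feasible. By Lagrange duality, the optimal value therefore equals $\max_{\lambda\ge0}\{\Psi(\lambda)-\langle\lambda,a\rangle\}$, and the maximum is attained (Luenberger, 1969, §8.6; Yang and Jin, 2026, Appendix A.2). Every maximizer has $\langle\lambda,a\rangle\le1$. Hence
$$
V(a):=\max_{\lambda\in\Lambda}\{\Psi(\lambda)-\langle\lambda,a\rangle\},\qquad a\in\mathbb R^K,
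$$
equals the optimal value whenever $a\ge\alpha/2$. The function $V$ is nonnegative, convex and $L$-Lipschitz.

Let $\lambda^*$ be a maximizer at $a=\alpha$, and put $h^*=h_{\lambda^*}$ and $C^*=\{h^*>1\}$. We call source $k$ *binding* if $\lambda_k^*>0$. By (3), the *excess size* of any procedure is
$$
\mathcal E(\hat C):=\mathbb E\rho(\hat C)-V(\alpha)=\mathbb E\int_{\hat C\triangle C^*}|h^*-1|\,d\rho+\langle\lambda^*,\alpha-\mathbb E\,m(\hat C)\rangle. \tag{4}
$$
Both terms are nonnegative for a valid procedure. So no valid procedure has expected size below $V(\alpha)$.

The *conditional program* at $x$ is the same program for $(\mu,f_k(\cdot\mid x))$ at levels $\alpha$. Let $v(x)$ be its value, and let $\lambda^\circ(x)$ be any measurable choice of dual maximizer. Put $h^\circ=\sum_k\lambda^\circ_kf_k$ and $|C^\circ|=\int v\,d\nu$. Conditional coverage implies marginal coverage, so $V(\alpha)\le|C^\circ|$.

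### 3.2 The Conditional Oracle without a Tie Term

Let $\delta(x)=\max_k\int|\hat f_k-f_k|(y\mid x)\,d\mu(y)$. Let $\bar\delta$ be the largest of the averages of $\delta(x)$ under $\nu$ and under the $K$ covariate distributions.

**Theorem 2 (Conditional optimality).** *In conditional mode, given the training folds,*
$$
\mathbb E\big|\,|\hat C|-|C^\circ|\,\big|+\mathbb E\int_{\hat C\triangle\{h^\circ>1\}}|h^\circ-1|\,d\rho\ \le\ cL\Big(\bar\delta+\sqrt{\log(2K)/n}\Big).
$$

The proof is in Appendix B.3. The assumptions behind (2) imply $\bar\delta\to0$ in probability. (Turning an estimate into a density by normalizing its positive part at most doubles its $L^1$ error.) Thus $|\hat C|\to|C^\circ|$ in probability, whatever the value of $\rho(T)$. The sets also converge outside $T$, because for every $t>0$,
$$
\rho\big((\hat C\triangle\{h^\circ>1\})\setminus T\big)\le \rho(0<|h^\circ-1|\le t)+\frac1t\int_{\hat C\triangle\{h^\circ>1\}}|h^\circ-1|\,d\rho .
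$$
The densities may be unbounded, and $\lambda^\circ$ need not be unique or consistently estimable.

### 3.3 An Oracle Inequality for the Smallest Valid Size

Two quantities govern the marginal mode. The first measures the quality of the fitted models. For $\lambda\in\Lambda$, define the plug-in regret and the dual gap
$$
R(\lambda)=\int_{C_\lambda\triangle\{h_\lambda>1\}}|h_\lambda-1|\,d\rho,\qquad G(\lambda)=V(\alpha)-\Psi(\lambda)+\langle\lambda,\alpha\rangle\ge0 .
$$
Put $\mathcal R=\sup_{\lambda\in\Lambda}\{R(\lambda)-G(\lambda)/2\}$, which is nonnegative since $G(\lambda^*)=0$. Subtracting $G/2$ discounts regret at weights that are far from optimal.

The second quantity depends only on the sources. It is the Jensen gap
$$
\omega(r)=\sup\big\{\mathbb E V(\alpha+\zeta)-V(\alpha):\ \mathbb E\zeta=0,\ \mathbb E\|\zeta\|^2\le r^2\big\},
$$
where the supremum is over random vectors $\zeta$ in $\mathbb R^K$.

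**Theorem 3 (Oracle inequality).** *In marginal mode, for all source densities, all fitted models and all $n\ge1$, given the training folds,*
$$
0\le\mathcal E(\hat C)\le\mathcal R+\omega\big(c\sqrt{K/n}\big)+\frac{cL^2K}{n}.
$$

In words, calibration costs no more than a *mean-zero* perturbation of the levels of size $\sqrt{K/n}$. The leading cost is therefore set by the curvature of $V$, and its slope cancels.

**Corollary 4.** *In the setting of Theorem 3:*

1. *$\mathcal E(\hat C)\le L\max_k\|\hat w_k-w_k\|_{L^1(\rho)}+cL\sqrt{K/n}$.*
2. *If $\lambda^*$ is unique, then $\omega(r)=o(r)$ as $r\to0$.*
3. *For every tuple of source densities, $\omega(r)=O(r^2)$ at Lebesgue-almost every $\alpha\in(0,1)^K$.*

Both results are proved in Appendix B.4. If the $\sigma$-field on $\mathcal Z$ is countably generated, then histograms on slowly refining finite partitions that generate it are $L^1$-consistent for every density, by martingale convergence. With these estimates $\mathbb E|\hat C|\to V(\alpha)$ for *all* source densities.

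**Remark.** The marginal mode never evaluates $\nu$. One may take $\nu$ to be the average of the $K$ covariate distributions. Then $r_k(x)/K$ is the probability of source $k$ given $x$, and $\hat w_k$ can be built from $\hat f_k$ and a source classifier.

### 3.4 Fast Rates

For $\gamma\ge1$, call the sources *$\gamma$-regular* with constants $(B,M,\kappa)$ if

- **(R1)** $\|(w_1(z),\dots,w_K(z))\|\le B$ for all $z$;
- **(R2)** $\rho(|h^*-1|\le t)\le Mt^\gamma$ for all $t>0$;
- **(R3)** $G(\lambda)\ge\kappa\|\lambda-\lambda^*\|^{1+\gamma}$ for all $\lambda\in\Lambda$, where $\kappa>0$.

Condition (R2) is the usual margin condition, imposed at $\lambda^*$ only. Condition (R3) says that the dual solution is identified. Some sources may be nonbinding. Appendix B.7 verifies the three conditions with $\gamma=1$ for a family of smooth, fully overlapping sources.

**Theorem 5 (Fast rates and tightness).** *Suppose the sources are $\gamma$-regular. Let $e(z)=\max_k|\hat w_k(z)-w_k(z)|$, and suppose $\sup_z\mathbb E\,e(z)^{1+2\gamma}\le\varepsilon^{1+2\gamma}$. Put $\theta=2+2M(2B)^{1+\gamma}/\kappa$. Then in marginal mode*
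$$
\mathcal E(\hat C)\le 2M\theta^\gamma(L\varepsilon)^{1+\gamma}+c\,\kappa^{-1/\gamma}\Big(\frac Kn\Big)^{\frac{1+\gamma}{2\gamma}}+\frac{cL^2K}n .
$$
*The same bound holds for $\lambda_k^*\,(\alpha_k-\mathbb E\,m_k(\hat C))$, for each $k$.*

The proof is in Appendix B.5. For $\gamma=1$ the bound is $O(\varepsilon^2+K/n)$, and all binding sources are simultaneously covered at their nominal levels up to this order. The procedure does not use $\gamma$, $B$, $M$, $\kappa$ or $\varepsilon$.

## 4. Lower Bounds

We now show that max-p aggregation cannot attain these rates and that no valid procedure can improve on them.

### 4.1 Suboptimality of Max-p Aggregation

Let $S_1,\dots,S_K$ be any real-valued scores that are independent of the calibration folds. They may differ across sources and may depend on the true distributions. With independent uniform variables $U_k$, the p-values of Yang and Jin are
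$$
p_k(z)=\frac{\#\{t:S_k(Z_{k,t})>S_k(z)\}+U_k\big(1+\#\{t:S_k(Z_{k,t})=S_k(z)\}\big)}{n+1},
$$
and their set is $\hat C_{\max}=\bigcup_k\{p_k\ge\alpha_k\}$.

**Theorem 6 (Lower bound for max-p).** *Suppose sources 1 and 2 are binding and $w_1\le Aw_2$ for a constant $A$. There are $c'>0$ and $n_0$, depending only on $\alpha_1$, such that for all $n\ge n_0$ and all scores,*
$$
\mathcal E(\hat C_{\max})\ge c'\min(\lambda_1^*,\lambda_2^*/A)\,n^{-1/2}.
$$

The single-source sets fluctuate independently, and their union keeps every outward fluctuation. Appendix B.6 makes this precise. Setting $U_k=1$ only enlarges the set, so the bound also covers nonrandomized p-values.

### 4.2 Limits for All Valid Procedures

**Theorem 7 (Optimality of the rates).** *Consider valid procedures that use $N$ observations per source.*

*(a) Suppose $(P_1,\dots,P_K)$ satisfies (R1) and (R2). Then every valid procedure has*
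$$
\mathcal E(\hat C)\ge c'N^{-(1+\gamma)/(2\gamma)}
$$
*at this tuple, where $c'>0$ depends only on $\alpha,\gamma,B,M$.*

*(b) Let $\mathcal X=[0,1]^{d-1}$ and $\mathcal Y=[0,1]$ carry Lebesgue measure, with $d\ge2$. Let $\beta\ge1$, and let all levels equal $\alpha_0$. Let $\mathcal P$ consist of the $1$-regular tuples with constants $(B,M,\kappa)$ whose densities have $\beta$-Hölder norm at most $B$. Suppose $B$, $M$ and $1/\kappa$ are large enough in terms of $K,\alpha_0,\beta,d$. Then, as $N\to\infty$,*
$$
\inf_{\hat C\text{ valid}}\ \sup_{\mathcal P}\ \mathcal E(\hat C)\asymp N^{-2\beta/(2\beta+d)},
$$
*and budget calibration attains this rate.*

The proof is in Appendix B.7. Part (a) involves no supremum, so it applies even to a procedure designed for the tuple at hand. It matches the calibration term of Theorem 5 for every $\gamma\ge1$. For $K\ge2$, the tuples constructed for part (b) satisfy the hypotheses of Theorem 6 with $A=3$ and $\lambda_k^*\ge2/(3K)$. Hence max-p aggregation misses the minimax rate by a power of $N$ whenever $\beta>d/2$.

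## 5. Conclusion

Budget calibration keeps the finite-sample coverage of max-p aggregation, removes the tie term from the size guarantee, and attains optimal rates in the sample size. It has limitations. Coverage is averaged over the internal randomization, and the procedure returns all of $\mathcal Y$ with some probability. The solver uses polynomially many iterations, but we have not tuned it or tested it empirically. We do not claim that the dependence on $K$ or $\alpha$ is optimal.

## A. Deferred Discussion

### A.1 Related Work

**Several coverage constraints.** Gibbs et al. (2025) and Aldirawi and Guo (2026) give finite-sample guarantees for overlapping groups whose membership is a known function of the covariate or of the candidate pair. In our problem the source cannot be read off the test point. Joshi et al. (2025) control several risks through thresholds that are set in sequence. Angelopoulos (2026) treats multidimensional parameters through algorithmic stability.

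**Efficiency for one source.** Size guarantees for conformal level sets go back to Lei et al. (2013). Identity (4) is the $K$-source form of the classical excess-mass decomposition; see Ohn (2026, Lemma 3.1). Our use of a margin condition with pointwise error bounds follows Audibert and Tsybakov (2007). The exponent in Theorem 7(b), and its proof by perturbing the boundary, are familiar from level-set estimation (Rigollet and Vert, 2009; Ohn, 2026). What is new is that this rate is attained for the whole excess size under $K$ coupled distribution-free constraints.

**Ingredients of the procedure.** The solver is dual subgradient ascent with primal averaging (Nedić and Ozdaglar, 2009). Its telescoping bound also underlies adaptive conformal inference (Gibbs and Candès, 2021). Re-solving at the remaining budget, and the role of dual growth in obtaining fast rates, come from online allocation (Jasin and Kumar, 2012; Li and Ye, 2022). Ao et al. (2026) use a residual recursion in that setting. Returning a random round is online-to-batch conversion (Cesa-Bianchi et al., 2004).

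### A.2 Two Examples for Max-p Aggregation

Both examples have $K=2$ and levels $0.1$, and both use the exact shared score $-h^\circ$.

**Example 1 (Ties cost a constant).** Let $\mathcal X$ be a point and $\mathcal Y=\{0,1,2\}$, with size counting labels. Let $f_1=(\frac12,\frac12,0)$ and $f_2=(\frac78,0,\frac18)$. The inclusion probabilities $(1,0.8,0.2)$ are feasible and have size $2$. The weights $(2,8)$ give $h^\circ=(8,1,1)$ and dual value $2$, so both solutions are optimal.

Max-p aggregation includes labels 1 and 2 together, say with probability $p$, and includes label 0 with probability $p_0$. Validity for source 1 forces $p_0+p\ge1.8$. The expected size is then $p_0+2p\ge2.6$ for every $n$.

**Example 2 (The lower half of (2) needs a further hypothesis).** Let $X$ be uniform on $\{1,2\}$ under $\nu$ and under both sources, and let $\mathcal Y=[0,1]$. Put $f_k(y\mid x)=2(1-y)$ if $x=k$, and $f_k(y\mid x)=2\cdot\mathbb 1\{y\le\frac12\}$ otherwise. Then $C^\circ(x)=[0,1-\sqrt{0.1}]$, $h^\circ=(1-y)/\sqrt{0.1}$, and $\rho(T)=0$.

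For $t\ge\frac12$, the set $\mathcal X\times[0,t]$ has miscoverage $(1-t)^2/2$ under each source. So the size of the max-p set converges to $1-\sqrt{0.2}<|C^\circ|$. The reason is that the binding source changes with $x$. The upper bound on $|\hat C|$ in (2) is unaffected. Theorem 2 establishes the two-sided statement for budget calibration.

## B. Technical Proofs

### B.1 Auxiliary Lemmas

**Lemma 8 (Solver).** *For every $a\in\mathcal B$ and every $x$, averaging over $I$ alone,*
$$
\mathbb E_I\,\pi(C_{\lambda^I},x)\le a+\mathbf 1/n,\qquad \mathbb E_I\,\langle\lambda^I(x),a-\pi(C_{\lambda^I},x)\rangle\le 2/n .
$$

*Proof.* Suppress $x$ and write $g^i=\pi(C_{\lambda^i},x)-a\in[-\frac32,1]^K$. If $\lambda^i\in\Lambda$, every coordinate of $\lambda^{i+1}$ is at most $L+1$. If $\lambda^i\notin\Lambda$, then $\pi(C_{\lambda^i},x)=0$ in either mode, so $\lambda^{i+1}\le\lambda^i$. Hence all coordinates stay at most $L+1$.

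Summing $\lambda^{i+1}\ge\lambda^i+\eta g^i$ gives $H^{-1}\sum_ig_k^i\le(L+1)/(\eta H)\le1/n$. Summing
$$
\|\lambda^{i+1}\|^2\le\|\lambda^i\|^2+2\eta\langle\lambda^i,g^i\rangle+\tfrac94\eta^2K
$$
gives $-H^{-1}\sum_i\langle\lambda^i,g^i\rangle\le9\eta K/8\le2/n$. ∎

For $t\le n+1$, define the prediction error $b_t$ and the perturbation $\xi_t$ by
$$
b_{t,k}=m_k(C_t)-\int\pi_k(C_t,x)\,dP_k,\qquad \xi_t=a_t+b_t-a_1 .
$$
Note that $b_{n+1}=0$. For $t\le n$, the vector $b_t$ is the conditional mean of $\hat b_t\in[-1,1]^K$ given the training and pilot folds, the calibration points before round $t$, and the solver draws up to round $t$.

**Lemma 9 (Budget process).** *Given the training folds, the following hold.*

1. *$\mathbb E\xi_J=0$.*
2. *Suppose $\|b_t\|\le\Delta$ for all $t$, with $\Delta$ independent of $J$. Then both $\mathbb E\|\xi_J\|^2$ and $\mathbb E\|a_J-a_1\|^2$ are at most $12\,\mathbb E\Delta^2+10K/n$.*
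3. *Suppose $\|b_t\|_\infty\le\bar\delta$ for all $t$. Then $\mathbb E\|a_J-a_1\|_\infty\le\bar\delta+\sqrt{10\log(2K)/n}$.*

*Proof.* For $t\le n$, put $j_t=\mathbb P(J=t)$. Direct calculation gives
$$
j_t=\frac{2(n+2L+1-t)}{(n+2L)(n+2L+1)}=q_tW_{t+1},\qquad q_t\le\frac1L\le\frac12,\qquad q_tj_t\le\frac5{n^2}.
$$
Since $a_J-a_1=-\sum_{t\le n}q_t\hat b_t\mathbb 1\{J>t\}$ and $J$ is independent of the process,
$$
\mathbb E(a_J-a_1)=-\sum_{t\le n}q_tW_{t+1}\,\mathbb Eb_t=-\mathbb Eb_J .
$$
This is part 1.

Let $\Gamma=\sum_{t<J}q_t$ and $\mathcal M=\sum_{t<J}q_t(\hat b_t-b_t)$. Then $\mathbb E\Gamma=\sum_tj_t\le1$, and
$$
\mathbb E\Gamma^2=\sum_tq_tj_t+2\sum_iq_i\sum_{i<t\le n}j_t\le\tfrac12+2\sum_iq_iW_{i+1}\le\tfrac52 .
$$
Hence $\mathbb E(1+\Gamma)^2\le6$. Also $\mathbb E\sum_{t<J}q_t^2=\sum_tq_tj_t\le5/n$. Orthogonality of martingale increments therefore gives $\mathbb E\|\mathcal M\|^2\le5K/n$. Both $\|\xi_J\|$ and $\|a_J-a_1\|$ are at most $(1+\Gamma)\Delta+\|\mathcal M\|$, which gives part 2.

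By Hoeffding's lemma, given $J$, each coordinate of $\mathcal M$ is sub-Gaussian with variance proxy $\sum_{t<J}q_t^2$. The maximal inequality and Jensen's inequality give $\mathbb E\|\mathcal M\|_\infty\le\sqrt{10\log(2K)/n}$. Part 3 follows from $\|a_J-a_1\|_\infty\le\bar\delta\,\Gamma+\|\mathcal M\|_\infty$. ∎

**Lemma 10 (Pilot error).** *In marginal mode, let $\Delta=\sup_{\lambda\in\Lambda}\|m(C_\lambda)-\pi(C_\lambda)\|$. Given the training folds, $\mathbb E\Delta^2\le cK/n$.*

*Proof.* Each $C_\lambda$ is an increasing union of sets with rational weights, so the suprema below are measurable. The sets $C_\lambda$ are preimages of half-spaces of $\mathbb R^K$, so they form a class of VC dimension at most $K+1$. Its covering numbers at radius $r\le1$ in $L^2(Q)$ are thus at most $(c/r)^{cK}$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Fix a unit vector $u$, and let $\Delta_u=\sup_\lambda\langle u,m(C_\lambda)-\pi(C_\lambda)\rangle$. Write $Z'_{k,i}$ for the pilot points and $\sigma_{k,i}$ for independent random signs. Symmetrization gives
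$$
\mathbb E\Delta_u\le\frac2{\sqrt n}\,\mathbb E\sup_\lambda\Big|\frac1{\sqrt n}\sum_{k,i}\sigma_{k,i}u_k\mathbb 1\{Z'_{k,i}\in C_\lambda\}\Big|.
$$
Given the pilot points, the process inside is sub-Gaussian for the $L^2(Q)$ metric, where $Q$ is the probability measure with mass $u_k^2/n$ at each $Z'_{k,i}$. Dudley's entropy bound yields $\mathbb E\Delta_u\le c\sqrt{K/n}$.

Changing $Z'_{k,i}$ changes $\Delta_u$ by at most $|u_k|/n$. McDiarmid's inequality gives $\mathbb P(\Delta_u>\mathbb E\Delta_u+t)\le e^{-2nt^2}$. Finally, $\Delta\le2\max_u\Delta_u$, where $u$ ranges over a $\frac12$-net of the unit sphere with at most $5^K$ points. Hence
$$
\mathbb P\big(\Delta>c\sqrt{K/n}+2t\big)\le5^Ke^{-2nt^2},
$$
and integrating this tail proves the lemma. ∎

### B.2 Proof of Theorem 1

We first check that $a_t\ge-\mathbf 1/n$ for all $t$. This holds at $t=1$. If $a_t\in\mathcal B$, then $a_{t+1,k}\ge1/L-q_t\ge0$. If $a_t\notin\mathcal B$, then $\hat b_t=0$ and $a_{t+1}=a_t$.

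In a round that does not call the solver, including round $n+1$, we thus have $\pi(C_t,x)=0\le a_t+\mathbf 1/n$. Lemma 8 covers the other rounds. So for every $x$,
$$
\mathbb E[\pi(C_J,x)\mid\text{data}]\le\mathbb E[a_J\mid\text{data}]+\mathbf 1/n. \tag{5}
$$
Integrate the $k$-th coordinate against $P_k$ and apply Lemma 9(1). This gives
$$
\mathbb E\,m_k(C_J)\le\mathbb E(a_{J,k}+b_{J,k})+1/n=a_{1,k}+1/n=\alpha_k.\qquad∎
$$

### B.3 Proof of Theorem 2

Write $m_k(C\mid x)$ for the true conditional miscoverage. It differs from $\pi_k(C,x)$ by at most $\delta(x)$. Hence $\|b_t\|_\infty\le\bar\delta$, and Lemma 9(3) applies. Put $\delta_n=\bar\delta+\sqrt{\log(2K)/n}$.

*Upper bound on the size.* Consider a round $t$ that calls the solver, and write $\lambda=\lambda_t(x)$. If $\lambda\in\Lambda$, then
$$
\mu(C_t(x))+\langle\lambda,\pi(C_t,x)-a_t\rangle=\int\min\big(1,\langle\lambda,\hat f(y\mid x)\rangle\big)\,d\mu(y)-\langle\lambda,a_t\rangle .
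$$
Replacing $\hat f$ by $f$ and $a_t$ by $\alpha$, and using weak duality, we bound the right side by
$$
v(x)+L\delta(x)+L\|a_t-\alpha\|_\infty .
$$
If $\lambda\notin\Lambda$, the left side equals $1-\langle\lambda,a_t\rangle\le1-\langle\lambda,\alpha\rangle/2<0$, so the same bound holds.

If $a_t\notin\mathcal B$, then $\rho(C_t)=1<L\|a_t-\alpha\|_\infty$. Also $\mathbb P(J=n+1)\le2L/n$. Integrating over $x$ and using Lemmas 8 and 9(3), we obtain
$$
\mathbb E|\hat C|-|C^\circ|\le L\bar\delta+L\,\mathbb E\|a_J-\alpha\|_\infty+\frac{2+2L}n\le cL\delta_n. \tag{6}
$$

*The remaining bounds.* Let $D=\int_{\hat C\triangle\{h^\circ>1\}}|h^\circ-1|\,d\rho$. Applying (3) at each $x$ gives
$$
\rho(\hat C)-|C^\circ|=D+\int\langle\lambda^\circ(x),\alpha-m(\hat C\mid x)\rangle\,d\nu(x).
$$
Since $\|\lambda^\circ(x)\|_1\le L$, inequality (5) yields
$$
|\hat C|-|C^\circ|\ge\mathbb E[D\mid\text{data}]-\Xi,\qquad \Xi:=L\bar\delta+L\,\mathbb E\big[\|a_J-a_1\|_\infty\mid\text{data}\big].
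$$
Lemma 9(3) gives $\mathbb E\Xi\le cL\delta_n$. Together with (6), this gives $\mathbb ED\le cL\delta_n$. The negative part of $|\hat C|-|C^\circ|$ is at most $\Xi$, so
$$
\mathbb E\big||\hat C|-|C^\circ|\big|\le\mathbb E|\hat C|-|C^\circ|+2\,\mathbb E\Xi\le cL\delta_n.\qquad∎
$$

### B.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The proof of Theorem 1 holds given the training folds, so the lower bound follows from (4). We have $\|b_t\|\le\Delta$ with $\Delta$ as in Lemma 10, since $b_t=0$ when $C_t=\mathcal Z$. Lemmas 9 and 10 give
$$
\mathbb E\xi_J=0,\qquad\mathbb E\|\xi_J\|^2\le cK/n,\qquad\mathbb E\|a_J-\alpha\|^2\le cK/n. \tag{7}
$$
Define
$$
F(\xi)=\tfrac12V(\alpha)+\tfrac12V(\alpha+2\xi)+\mathcal R+L/n\ \ge0 .
$$
We claim that in every round that calls the solver,
$$
\rho(C_t)+\langle\lambda_t,\pi(C_t)-a_t\rangle\le F(\xi_t). \tag{8}
$$
If $\lambda_t\notin\Lambda$, the left side is $1-\langle\lambda_t,a_t\rangle<0$, and (8) holds. Suppose $\lambda=\lambda_t\in\Lambda$. By the definition of $\xi_t$,
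$$
\pi(C_t)-a_t=m(C_t)-\alpha-\xi_t+\mathbf 1/n .
$$
By (3), the left side of (8) is therefore at most
$$
\begin{aligned}
&\Psi(\lambda)+R(\lambda)-\langle\lambda,\alpha+\xi_t\rangle+L/n\\
&\quad=\tfrac12V(\alpha)+\tfrac12\big[\Psi(\lambda)-\langle\lambda,\alpha+2\xi_t\rangle\big]+\big[R(\lambda)-\tfrac12G(\lambda)\big]+L/n\ \le\ F(\xi_t).
\end{aligned}
$$
This proves (8). The inequality holds for each realization, so the dependence between $\lambda_t$ and $\xi_t$ causes no difficulty.

By (7) and Markov's inequality, the probability that round $J$ does not call the solver is at most
$$
2L/n+L^2\,\mathbb E\|a_J-\alpha\|_\infty^2\le cL^2K/n .
$$
On that event $\rho(C_J)=1$. Since $F\ge0$, (8) and Lemma 8 give
$$
\mathbb E\rho(C_J)\le\mathbb EF(\xi_J)+2/n+cL^2K/n .
$$
By (7) and the definition of $\omega$, we have $\mathbb EV(\alpha+2\xi_J)\le V(\alpha)+\omega(c\sqrt{K/n})$. The theorem follows. ∎

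*Proof of Corollary 4.* Write $\hat h_\lambda=\langle\lambda,\hat w\rangle$. On $C_\lambda\triangle\{h_\lambda>1\}$ we have $|h_\lambda-1|\le|\hat h_\lambda-h_\lambda|$. Hence $\mathcal R\le L\max_k\|\hat w_k-w_k\|_{L^1}$. The Lipschitz property of $V$ gives $\omega(r)\le Lr$. If $L^2K/n\le1$, then $L^2K/n\le L\sqrt{K/n}$, and part 1 follows. Otherwise part 1 follows from $\mathcal E\le1$.

Let $E(u)=V(\alpha+u)-V(\alpha)+\langle\lambda^*,u\rangle$, so that $E(u)\le2L\|u\|$. For centered $\zeta$, we have $\mathbb EV(\alpha+\zeta)-V(\alpha)=\mathbb E\,E(\zeta)$.

If $\lambda^*$ is unique, then $V$ is differentiable at $\alpha$ with gradient $-\lambda^*$. So for every $t>0$ there is a constant $c_t$ with $E(u)\le t\|u\|+c_t\|u\|^2$ for all $u$. This gives part 2.

The optimal value of the marginal program is a finite convex function on $(0,\infty)^K$, and it agrees with $V$ near $\alpha$. By Alexandrov's theorem it has a second-order Taylor expansion at almost every point. If $\alpha$ is such a point, then $E(u)=O(\|u\|^2)$ near zero, and hence for all $u$. This gives part 3. ∎

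### B.5 Proof of Theorem 5

*The Jensen gap.* With $E$ as above, (R3) gives
$$
E(u)=\max_{\lambda\in\Lambda}\{\langle\lambda^*-\lambda,u\rangle-G(\lambda)\}\le\sup_{r\ge0}\{r\|u\|-\kappa r^{1+\gamma}\}\le\kappa^{-1/\gamma}\|u\|^{1+1/\gamma}.
$$
Since $1+1/\gamma\le2$, Jensen's inequality gives $\omega(r)\le\kappa^{-1/\gamma}r^{1+1/\gamma}$.

*The regret.* Put $\tau=|h^*-1|$. Fix $\lambda\in\Lambda$, and let $r=\|\lambda-\lambda^*\|$. On $C_\lambda\triangle\{h_\lambda>1\}$ we have $|h_\lambda-1|\le Le$, and hence $\tau\le Le+Br$.

Consider the part of this set where $\tau>\theta Le$. There $\tau\le2Br$, because $\theta\ge2$. Also $|h_\lambda-1|\le\tau/\theta\le2Br/\theta$. By (R2) and (R3), this part contributes at most
$$
M(2Br)^{1+\gamma}/\theta\le\kappa r^{1+\gamma}/2\le G(\lambda)/2
$$
to $R(\lambda)$. Consequently
$$
\mathcal R\le L\int e\,\mathbb 1\{\tau\le\theta Le\}\,d\rho .
$$

Put $\tau_0=\theta L\varepsilon$. At each $z$, the moment assumption gives
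$$
\mathbb E[e\,\mathbb 1\{\tau\le\theta Le\}]\le\varepsilon\min\{1,(\tau_0/\tau)^{2\gamma}\}.
$$
By (R2),
$$
\int\min\{1,(\tau_0/\tau)^{2\gamma}\}\,d\rho=\int_0^1\rho\big(\tau<\tau_0t^{-1/(2\gamma)}\big)\,dt\le M\tau_0^\gamma\int_0^1t^{-1/2}dt=2M\tau_0^\gamma .
$$
So our bound on $\mathcal R$ has expectation at most $2M\theta^\gamma(L\varepsilon)^{1+\gamma}$. Averaging Theorem 3 over the training folds proves the size bound. The coverage bound follows from (4), in which all terms are nonnegative. ∎

### B.6 Proof of Theorem 6

Condition on the scores, and let $\hat C_k=\{p_k\ge\alpha_k\}$. These sets are independent. A randomized conformal p-value is exactly uniform (Vovk et al., 2005), so $\mathbb E\,m_k(\hat C_k)=\alpha_k$. By (4),
$$
\mathcal E(\hat C_{\max})\ge\sum_k\lambda_k^*\,\mathbb EP_k(\hat C_{\max}\setminus\hat C_k)\ge\min(\lambda_1^*,\lambda_2^*/A)\ \mathbb EP_1(\hat C_1\triangle\hat C_2).
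$$

Write $a=\alpha_1$ and $m=m_1(\hat C_1)$. Since $\mathbb E(m-a)_+=\mathbb E(a-m)_+$, every constant $x$ satisfies $\mathbb E|m-x|\ge\mathbb E(m-a)_+$. By independence,
$$
\mathbb EP_1(\hat C_1\triangle\hat C_2)\ge\mathbb E|m-m_1(\hat C_2)|\ge\mathbb E(m-a)_+ .
$$
It remains to bound the last quantity from below, allowing for atoms in the score.

Let $t=n^{-1/2}$, with $n$ so large that $a+t<1$. Choose $s_0$ with
$$
P_1(S_1>s_0)\le a+t\le P_1(S_1\ge s_0)=:b .
$$
Let $N_>$ and $N_\ge$ count the calibration scores of source 1 that are greater than $s_0$ and at least $s_0$, respectively. Every $z$ with $S_1(z)\ge s_0$ has
$$
p_1(z)\le(1-U_1)\frac{N_>}{n+1}+U_1\frac{N_\ge+1}{n+1}.
$$

The count $N_>$ is stochastically dominated by $\mathrm{Bin}(n,a+t)$. By the central limit theorem, there is $c_1>0$, depending only on $a$, such that $N_>/(n+1)\le a-t$ with probability at least $2c_1$ for $n\ge n_0$. By Chebyshev's inequality, there is $c_2>0$, depending only on $c_1$, such that $(N_\ge+1)/(n+1)\le b+c_2t$ with probability at least $1-c_1$. So both events hold with probability at least $c_1$.

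On their intersection, $p_1(z)\le a-t+U_1(b-a+(c_2+1)t)$ whenever $S_1(z)\ge s_0$. If also $U_1<t/(b-a+(c_2+1)t)$, then all such $z$ are excluded from $\hat C_1$, and $m\ge b$. Since $b-a\ge t$,
$$
\mathbb E(m-a)_+\ge\frac{c_1t\,(b-a)}{b-a+(c_2+1)t}\ge\frac{c_1}{c_2+2}\,n^{-1/2}.\qquad∎
$$

### B.7 Proof of Theorem 7

**Part (a).** Let $D=\rho(\hat C\triangle C^*)$. By (R2), the integral in (4) is at least $t(D-Mt^\gamma)$ for every $t\ge0$. Taking $t=(D/2M)^{1/\gamma}$ gives
$$
\mathcal E(\hat C)\ge\tfrac12(2M)^{-1/\gamma}\,\mathbb ED^{1+1/\gamma}. \tag{9}
$$

The right partial derivatives of the dual objective at $0$ are $1-\alpha_k>0$, so some source $k$ is binding. Since $\rho(h^*=1)=0$, dominated convergence gives $\partial_k\Psi(\lambda^*)=m_k(C^*)$. Optimality of $\lambda^*$ then forces $m_k(C^*)=\alpha_k$.

Replace $P_k$ by the distribution $P_k'$ with
$$
\frac{dP'_k}{dP_k}(z)=1+N^{-1/2}\big(\mathbb 1\{z\notin C^*\}-\alpha_k\big)\in(0,2),
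$$
and keep the other sources. Write $\mathbb E'$ for expectation under the new tuple. Under $P_k'$, the set $C^*$ has miscoverage $\alpha_k+\alpha_k(1-\alpha_k)N^{-1/2}$. Validity under the new tuple therefore requires
$$
\alpha_k(1-\alpha_k)N^{-1/2}\le\mathbb E'P_k'(\hat C\setminus C^*)\le2B\,\mathbb E'D .
$$

Let $\mathcal L$ be the likelihood ratio of the whole sample. The inequality $1+u\le e^u$ and Hoeffding's lemma give $\mathbb E\mathcal L^{1+\gamma}\le e^{(1+\gamma)^2/8}$. By Hölder's inequality,
$$
\mathbb E'D=\mathbb E[\mathcal LD]\le e^{(1+\gamma)/8}\big(\mathbb ED^{1+1/\gamma}\big)^{\gamma/(1+\gamma)}.
$$
Combining the last two displays with (9) proves (a).

**Part (b), upper bound.** Define $\ell$ by $1/(2\ell)=\lceil N^{1/(2\beta+d)}\rceil$, and use three folds of size $n=\lfloor N/3\rfloor$. Let $\hat w_k$ be the positive part of the orthogonal projection density estimator onto piecewise polynomials of degree less than $\beta$, on the grid of side $\ell$.

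The projection kernel at $z$ reproduces these polynomials, is supported on the cell of $z$, and is $O(\ell^{-d})$. So before taking the positive part, the bias is $O(\ell^\beta)$ and the fourth central moment is $O((n\ell^d)^{-2})$, uniformly over $z$ and $\mathcal P$. Theorem 5 applies with $\gamma=1$ and $\varepsilon=O(N^{-\beta/(2\beta+d)})$, which gives the upper bound.

**Part (b), lower bound.** We take $N$ large and proceed in four steps.

*Step 1: Construction.* Let $\mathcal X_0=[0,\frac12]^{d-1}$ and $\mathcal X_1=\mathcal X\setminus\mathcal X_0$. Choose smooth nonzero functions $\chi_1,\dots,\chi_K$ with disjoint compact supports in the interior of $\mathcal X_1$, zero integrals, and $|\chi_k|\le\frac14$. Put
$$
r_k=1+\chi_k-K^{-1}\textstyle\sum_j\chi_j .
$$
These are densities with values in $[\frac12,\frac32]$. They equal $1$ on $\mathcal X_0$, and their average is $1$ everywhere. They are linearly independent on $\mathcal X_1$. Indeed, if $\sum_ku_kr_k=0$ there, integration gives $\sum_ku_k=0$, and then $\sum_ku_k\chi_k=0$.

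Partition $\mathcal X_0$ into cubes $\mathcal Q_j=x_j+[0,\ell]^{d-1}$. Fix a smooth nonzero function $\phi$ with compact support in $(0,1)^{d-1}$, with $\int\phi=0$ and $|\phi|\le1$. For a sign vector $\sigma$, let
$$
g_\sigma(x)=c_0\ell^\beta\sum_j\sigma_j\,\phi\big((x-x_j)/\ell\big),\qquad Q=\int g_\sigma^2\asymp\ell^{2\beta}.
$$
The value $Q$ does not depend on $\sigma$.

Let $f(y)=\frac32-y$, and define $y_0$ by $\int_{y_0}^1f=\alpha_0+Q/2$. For large $N$, the point $y_0$ stays bounded away from $0$ and $1$. Fix a smooth even function $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\psi=1$ on $[-\frac14,\frac14]$. Set
$$
f_\sigma(y\mid x)=f(y)+g_\sigma(x)\,\psi\big((y-y_0)/\ell\big),\qquad w_k=r_kf_\sigma .
$$
Since $\beta\ge1$, a sufficiently small constant $c_0>0$ ensures $|g_\sigma|\le\ell/4$, $f_\sigma\ge\frac14$ and $\partial_yf_\sigma\le-\frac12$. The $w_k$ are densities whose Hölder norms are bounded uniformly in $N$ and $\sigma$. In particular, (R1) holds for large $B$.

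*Step 2: The oracle.* Put $\lambda^*=\mathbf 1/(Kf(y_0))$. Then
$$
h^*_\sigma=f_\sigma/f(y_0),\qquad C_\sigma^*=\{y<y_0+g_\sigma(x)\}.
$$
Using $\int_0^1\psi=0$, the conditional miscoverage of $C^*_\sigma$ at $x$ equals
$$
\alpha_0+Q/2-f(y_0)g_\sigma(x)-g_\sigma(x)^2/2 .
$$
Its integral against each $r_k$ is $\alpha_0$. Thus $m(C_\sigma^*)=\alpha$. By (3), $C_\sigma^*$ and $\lambda^*$ are primal and dual optimal, and
$$
G(\lambda)=\int_{C_\sigma^*\triangle\{h_\lambda>1\}}|h_\lambda-1|\,d\rho .
$$

*Step 3: Regularity.* Since $\partial_yh_\sigma^*\le-\frac13$, condition (R2) holds with $\gamma=1$ and $M=6$.

For (R3), fix $\lambda\in\Lambda$ and $x\in\mathcal X_1$, and put $\vartheta=|\langle\lambda-\lambda^*,r(x)\rangle|\le2L$. The function $h_\lambda(x,\cdot)=\langle\lambda,r(x)\rangle f$ is $2L$-Lipschitz, and
$$
|h_\lambda(x,y_0)-1|=f(y_0)\vartheta\ge\vartheta/2 .
$$
Let $c_3=\min(y_0,1-y_0)/(8L)$. The interval $|y-y_0|\le c_3\vartheta$ lies in $[0,1]$. On it, $h_\lambda-1$ keeps its sign and has absolute value at least $\vartheta/4$. Since $C^*_\sigma(x)=[0,y_0)$, half of this interval belongs to $C_\sigma^*\triangle\{h_\lambda>1\}$. Therefore
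$$
G(\lambda)\ge\frac{c_3}4\int_{\mathcal X_1}\langle\lambda-\lambda^*,r(x)\rangle^2dx\ge\kappa\|\lambda-\lambda^*\|^2
$$
for small $\kappa$, by linear independence. All the constructed tuples thus belong to $\mathcal P$.

*Step 4: Assouad's argument.* The disjoint sets
$$
A_j=\{(x,y):x\in\mathcal Q_j,\ |y-y_0|<|g_\sigma(x)|/2\}
$$
do not depend on $\sigma$. Put $D_j(C,\sigma)=\int_{A_j\cap(C\triangle C^*_\sigma)}|h_\sigma^*-1|\,d\rho$. By (4), a valid procedure has excess at least $\sum_j\mathbb E_\sigma D_j(\hat C,\sigma)$ under $\sigma$.

Let $\sigma'$ differ from $\sigma$ in coordinate $j$ only. Each point of $A_j$ lies in exactly one of $C_\sigma^*$ and $C_{\sigma'}^*$. At such a point, both $|h_\sigma^*-1|$ and $|h_{\sigma'}^*-1|$ are at least $|g_\sigma(x)|/3$. Hence, for every set $C$,
$$
D_j(C,\sigma)+D_j(C,\sigma')\ge\tfrac13\int_{\mathcal Q_j}g_\sigma^2 .
$$

Bound the Kullback–Leibler divergence of each of the $KN$ observations by its $\chi^2$ divergence. The divergence between the two sample laws is then at most
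$$
32\,KN\|\psi\|_\infty^2c_0^2\,\ell^{2\beta+d},
$$
which is at most $\frac12$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $\frac12$. It follows that
$$
\mathbb E_\sigma D_j(\hat C,\sigma)+\mathbb E_{\sigma'}D_j(\hat C,\sigma')\ge\tfrac16\int_{\mathcal Q_j}g_\sigma^2 .
$$
Averaging over $\sigma$ and summing over $j$ gives $\sup_{\mathcal P}\mathcal E(\hat C)\ge Q/12\asymp N^{-2\beta/(2\beta+d)}$. ∎
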